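# Online Semi-infinite Linear Programming: Optimal Regret under Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online semi-infinite linear programming, $T$ requests arrive one at a time, and the accepted ones must respect a very large or infinite set of constraints. Zong and Jiang (2026) replace the dual variable by $q$ basis weights. This makes the state small, but it controls only $q$ averages of the constraints. We determine what a small state can achieve when every constraint counts. Call the larger of regret and worst constraint violation the loss. If the columns are $\alpha$-Hölder functions on $[0,1]^k$, the minimax loss with $S$ bits of memory is, up to logarithmic factors,
$$\sqrt T+T\,S^{-1/2-\alpha/k}+T\,(ST)^{-\alpha/k}.$$
With $m$ unstructured constraints and $S\le m/24$, it is $\min\{T,\sqrt{T(T+m)/S}\}$, again up to logarithmic factors. Both rates hold under stochastic input and under random permutation, and they are attained by a policy that satisfies all constraints with high probability. Any fixed basis of size $q$ loses $\Omega(Tq^{-\alpha/k})$ in the first setting, and $\Omega(T)$ in the second if $q<m$.

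**Keywords:** Semi-infinite Programming, Online Linear Programming, Memory–Regret Tradeoff, Multilevel Monte Carlo

## 1 Introduction

Online semi-infinite linear programming (OSILP) is resource allocation with a very large or infinite set $Z$ of constraints. In each of $T$ periods a request arrives with a reward and a consumption profile on $Z$, and it must be accepted or rejected at once. The points of $Z$ may be scenarios in an uncertainty set, locations in a region, or frequencies in a band.

Statistically, many constraints cost little. With $m$ constraints and budgets proportional to $T$, regret $O(\sqrt{T\log m})$ is attainable (Kesselheim et al. 2014, Agrawal and Devanur 2015, Gupta and Molinaro 2016). The difficulty is the size of the state, since these algorithms keep at least one number per constraint.

Zong and Jiang (2026) address this by function approximation. They write the dual variable as a non-negative combination of $q$ fixed basis functions and update only the weights. They obtain regret $O(q\sqrt T)$ under stochastic input, with violation tested only against the basis. An individual constraint can still be exceeded by an amount of order $T$.

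The question behind their proposal therefore remains: *how well can a policy with a small state do if all constraints must hold?* We answer it up to logarithmic factors, for arbitrary policies and in both of their input models.

### 1.1 Main Results and Contributions

1. **The minimax rate for smooth columns.** For $\alpha$-Hölder columns on $[0,1]^k$, the optimal loss with $S$ bits is $\tilde\Theta(\sqrt T+TS^{-1/2-\alpha/k}+T(ST)^{-\alpha/k})$ (Theorem 4). Over a long horizon, loss $\varepsilon T$ needs about $\varepsilon^{-2k/(k+2\alpha)}$ bits. This exponent is below 2 in every dimension, whereas a fixed basis needs $\varepsilon^{-k/\alpha}$ functions. For Lipschitz columns on the square, regret $\tilde O(\sqrt T)$ needs about $\sqrt T$ bits, against about $T$ basis functions.

2. **The minimax rate without structure.** For $m$ arbitrary constraints and $S\le m/24$, the optimal loss is $\tilde\Theta(\min\{T,\sqrt{T(T+m)/S}\})$ (Theorem 4). Thus for $T\ge m$, loss $\varepsilon T$ is attainable with $\tilde O(\varepsilon^{-2})$ bits. On the other hand, the loss is linear in $T$ unless the memory is $\Omega(m)$.

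3. **A correction for any basis.** Both upper bounds come from Theorem 2. Its simplest case concerns $q$ basis functions that approximate the columns to uniform error $h$. Then $\tilde O(q)$ bits give feasibility and regret $\tilde O(\sqrt T+h\sqrt{T(T+m)/q})$. For $T\ge m$, this divides the approximation error $hT$ by $\sqrt q$, with the same memory up to logarithmic factors.

**Table 1.** Loss when all constraints count, for $q\le m/24$, ignoring logarithmic factors.

| | State | $m$ arbitrary constraints | Hölder columns |
|---|---|---|---|
| One price per constraint | $m$, or a fine grid | $\sqrt T$ | $\sqrt T$ |
| Fixed basis, as in Zong and Jiang (2026) | $q$ | $\Omega(T)$ | $\Omega(Tq^{-\alpha/k})$ |
| This paper (upper and lower bound) | $q$ | $\min\{T,\sqrt{T(T+m)/q}\}$ | $\sqrt T+Tq^{-1/2-\alpha/k}+T(qT)^{-\alpha/k}$ |

Our policy prices only small random pools of constraints, which it redraws on a hierarchy of time scales. To draw a pool it must know which constraints its earlier decisions have loaded, and it cannot afford to record this. It therefore re-estimates those loads by applying its earlier decision rules to new requests. The earlier rules are themselves too numerous to store. The main step is to replace their sum by a short random function that has nearly the same load on every constraint.

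### 1.2 Related Literature

**Online linear programming.** First-order methods avoid solving linear programs but keep a price for each constraint (Li et al. 2023). Recent ones reach logarithmic or constant regret under further assumptions (Lyu 2026, Li and Zhang 2026). The closest work is Zong and Jiang (2026), from which we take the problem and the aim of a small dual state.

**Learning with limited memory.** For $m$ experts and memory $S$, the optimal regret is $\tilde\Theta(\sqrt{mT/S})$ under random order (Srinivas et al. 2022) and against an oblivious adversary (Peng and Rubinstein 2023, following Peng and Zhang 2023). These results do not apply to a dual player, because the decisions react to its prices. Against an adaptive adversary, sublinear regret needs $\tilde\Omega(\sqrt m)$ memory (Peng and Rubinstein 2023). That paper also uses pools on several time scales, and it asks about applications to optimization and about structured experts. Part (ii) of our Theorem 3 adapts the hide-and-seek argument of Shamir (2014).

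**Constraint sampling.** Sampling and reweighting constraints goes back to Clarkson (1995). Streaming and approximate versions appear in Assadi et al. (2019), Assadi (2024), and Objois and Vladu (2025). Clarkson et al. (2012) give sublinear primal–dual methods. We combine pools by the sleeping-experts method (Blum and Mansour 2007, Daniely et al. 2015).

**Compression and multilevel estimation.** A bounded function can be imitated, against a family of tests, by a short combination of those tests (Trevisan et al. 2009). Lemma 2 finds such a combination with few samples and little memory. The telescoping estimator in Lemma 3 is randomized multilevel Monte Carlo (Heinrich 2001, Giles 2008, Rhee and Glynn 2015), applied here to compressed decision rules.

## 2 Problem Formulation

The offline problem is
$$R^*=\max\Big\{\sum_{t=1}^T r_tx_t:\ \sum_{t=1}^T a_t(z)x_t\le T\,d(z)\ \ \forall z\in Z,\quad x\in[0,1]^T\Big\}.\tag{1}$$
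A request $\omega_t=(r_t,a_t)$ has a reward $r_t\in[0,1]$ and a column $a_t$ from a known family $\mathcal A\subseteq[-1,1]^Z$. The budget rates $d(z)\in[\underline d,1]$ are known, and $\underline d\in(0,1/4]$ is a fixed constant.

**Definition 1.** In the *stochastic input model* the requests are i.i.d. from an unknown distribution. In the *random permutation model* they form an unknown fixed multiset and arrive in uniformly random order.

**Definition 2.** An *$S$-bit policy* carries a state $W_t\in\{0,1\}^S$, with $W_0$ fixed. In period $t$ it produces $(x_t,W_t)$ from $W_{t-1}$, $\omega_t$ and fresh random coins. This map may depend arbitrarily on $t$, $T$, $d$ and $\mathcal A$.

### 2.1 Assumptions

We study two families. The *unstructured* family is $[-1,1]^m$. The *Hölder* family $\mathcal H(\alpha,k)$ is defined for $\alpha>0$, with $\ell=\lceil\alpha\rceil-1$. It consists of the functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by 1, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant 1.

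Both reduce to the following form (Appendix E.2), in which a column is a basis expansion plus layers of residuals.

**Assumption 1.** $Z=\{1,\dots,m\}$, and there are known functions such that every $a\in\mathcal A$ satisfies
$$a(z)=\sum_{i=1}^q\phi_i(z)\,\psi_i(a)+\sum_{l=1}^L w_l(z)\,\rho_{l,\iota_l(z)}(a).\tag{2}$$
Here $|\phi_i|,|\psi_i|,|\rho_{l,i}|\le1$ and $|w_l|\le h_l$. Each $\iota_l:Z\to\{1,\dots,m_l\}$ is nondecreasing, with $m_l\le m$. Finally, $L+\sum_l h_l=O(\log(mT))$.

Thus layer $l$ has $m_l$ coefficients and amplitude $h_l$. We regard $\psi_i$ and $\rho_{l,i}$ as functions of the request.

### 2.2 Performance Measure

Let $R=\sum_t r_tx_t$ and $\mathsf V=\sup_z\big(\sum_t a_t(z)x_t-Td(z)\big)^+$. The regret is $\mathrm{Reg}=\mathbb E[R^*-R]$ and the violation is $v=\mathbb E\,\mathsf V$. The minimax loss is
$$\mathcal R(\mathcal A,T,S)=\sup_d\ \inf_{S\text{-bit policies}}\ \sup_{\text{inputs}}\ \max\{\mathrm{Reg},v\}.$$
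The notation $\tilde O,\tilde\Theta$ hides powers of the logarithms of $m,q,S,T$, and constants depending on $\underline d,\alpha,k$. We assume throughout that $T$ exceeds an absolute constant.

## 3 The Limits of a Fixed Basis

Say that $\mathcal A$ *contains an $(m,h)$-cube*, where $0<h\le1/2$, if it contains all columns
$$a^\zeta=\tfrac12+h\sum_{i=1}^m\zeta_i\chi_i,\qquad \zeta\in[-1,1]^m.$$
Here the functions $\chi_i:Z\to[0,1]$ have disjoint supports, and each equals 1 at some point, called its *peak*.

The unstructured family contains an $(m,1/2)$-cube. Translates of a smooth bump of width $1/\lceil m^{1/k}\rceil$ show that $\mathcal H(\alpha,k)$ contains an $(m,cm^{-\alpha/k})$-cube for every $m$, with $c=c(\alpha,k)>0$.

**Proposition 1.** *Suppose $\mathcal A$ contains a $(q+1,h)$-cube, and let $d\equiv1/2$. Any policy that sees the columns only through $q$ fixed linear functionals has $\max\{\mathrm{Reg},v\}\ge hT/2$ on some input.*

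This covers the linear programming algorithms of Zong and Jiang (2026), which use a column only through $\Phi^\top a_t$, for every basis $\Phi$. It is consistent with their theorems, which use a weaker measure of violation.

## 4 A Dual-based Algorithm with Sampled Constraints

Given its multiset of values, an i.i.d. sequence is in uniformly random order. It therefore suffices to prove upper bounds in the random permutation model.

Let $\Lambda=\lceil C_0\log(mqT)\rceil$, with $C_0$ a large constant. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(mqT\Lambda)^{O(1)}e^{-\Lambda}$, where the exponent is absolute. For large $C_0$ this is below $1/T$.

Divide time into *epochs*. When $T'\ge2$ requests remain, the next epoch has $\lfloor T'/2\rfloor$ periods. There are $O(\log T)$ epochs, and they cover all periods but the last. Within an epoch, $P$ denotes the empirical distribution of the requests that arrive *after* the epoch, and $P[f]$ is the mean of $f$ under $P$. The policy never needs to know $P$.

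**Lemma 1.** *Fix an interval $I$ inside an epoch. For $t\in I$, let $f_t$ be a $[-1,1]$-valued function of the request, determined by the policy's coins and the requests before $t$. Then w.h.p.*
$$\Big|\sum_{t\in I}\big(f_t(\omega_t)-P[f_t]\big)\Big|\le3\sqrt{\Lambda|I|}.$$

**The pricing game.** Consider a window of $D$ consecutive periods inside an epoch, renumbered $1,\dots,D$. In period $t$ we announce a distribution $\mu_t$ on $Z$. An opponent who knows $\mu_t$ and the past chooses a *rule* $x_t(\cdot)$, which maps requests to $[-1,1]$. Then $\omega_t$ arrives. With $d(z)\in[0,1]$, define
$$c_t(z)=a_t(z)\,x_t(\omega_t)-d(z),\qquad G_I(z)=\sum_{t\in I}\big(c_t(z)-\langle\mu_t,c_t\rangle\big).$$
We want $G_{[1,D]}(z)$ to be small for every $z$. Put
$$\beta_l=\min\Big\{D,\Big\lceil\frac{D+m_l}{q}\Big\rceil\Big\},\qquad \sigma=1+\sum_l h_l\sqrt{\beta_l},\qquad N=4\Lambda^2.$$
A *node* is an interval $\{(i-1)N^j+1,\dots,iN^j\}\subseteq[1,D]$, where $j\ge0$. Nodes of length $N^j$ are *siblings* if they lie in the same aligned interval of length $N^{j+1}$.

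**Definition 3.** Let $K=\tilde O(1)$. A *summary* of node $I$ for layer $l$ is a function $Y_{l,I}$ of the request with $|Y_{l,I}|\le K|I|$. It must be computable from stored data once $|I|$ further periods have passed after $I$. It is *accurate* if
$$\max_i\Big|P\Big[\rho_{l,i}\Big(Y_{l,I}-\sum_{t\in I}x_t\Big)\Big]\Big|\le K\sqrt{\beta_l|I|}.\tag{3}$$

Summaries are needed only for nodes followed by at least $|I|$ periods of the window. We assume them for now and construct them in Section 5.

**Algorithm 1 (Pricing with sampled constraints).** Every node has a *pool* of $s=9N^2q\Lambda$ slots, each holding one constraint. Let $M_n=A\sigma\sqrt n$, where $A=\tilde O(1)$ is fixed in Appendix C.2.

1. *Price.* A slot $e$ of node $I$ holds a constraint $z_e$ and has rate $\eta_e=\frac13\min\{\frac12,\sqrt{\Lambda/|I|}\}$. Its counter $g_e$ and its age $\tau_e$ start at zero when $I$ begins. Let $\mu_t$ be the law of $z_e$ when $e$ is drawn from the slots of all nodes containing $t$, with probability proportional to $\eta_e\exp(\eta_eg_e-9\eta_e^2\tau_e)$. After the period, add to each such $g_e$ the number $c_t(z_e)-\langle\mu_t,c_t\rangle$, rounded down to a multiple of $1/T$.

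2. *Count.* For each current node $I$ and each of its earlier siblings, keep $u_{I,i}=\sum_{t\in I}\psi_i(\omega_t)x_t(\omega_t)$ for $i\le q$.

3. *Scan.* Let $I_1,I_2,\dots$ be siblings of length $n$, in order. The slots of the first three are independent and uniform on $Z$. For $p\ge4$, the pool of $I_p$ is drawn during $I_{p-1}$, as follows.
   - Let $J=I_1\cup\dots\cup I_{p-3}$. Let $u_{J,i}$ and $Y_{l,J}$ be the corresponding sums over these nodes.
   - Split the coefficients of layer $l$ into $\lceil m_l/q\rceil$ consecutive blocks of size at most $q$. Put $n_l=\lfloor n/(L\lceil m_l/q\rceil)\rfloor$.
   - Sweep $z=1,\dots,m$. When $\iota_l(z)$ enters a new block, discard the estimates of that layer's previous block and pause for $n_l$ requests. For each $i$ in the new block, let $\hat y_{l,i}$ be the average of $\rho_{l,i}Y_{l,J}$ over those requests, or $0$ if $n_l=0$.
   - At each $z$, compute
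$$\hat C(z)=\sum_{i\le q}\phi_i(z)u_{J,i}-|J|\,d(z)+\sum_l w_l(z)\,\hat y_{l,\iota_l(z)}.$$

4. *Sample.* During the sweep, let $\Sigma_0=0$, and let $\Sigma_z$ be $\Sigma_{z-1}+\exp(\hat C(z)/M_n)$, rounded up with relative error at most $1/m$. Each slot of the new pool independently switches to $z$ with probability $1-\Sigma_{z-1}/\Sigma_z$.

The pauses in a sweep total at most $n$ requests, so the pool is ready in time. Summands of $u$ and $\hat y$ are stored to precision $1/(qT)$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses $\tilde O(q)$ bits besides the summaries. W.h.p., either some summary is inaccurate or*
$$\max_z G_{[1,D]}(z)\le\tilde O(\sigma\sqrt D).$$

The reason is that a pool controls all but a $1/N$ fraction of the constraints, measured by weight. A constraint that does badly gains weight, so in effect it can do badly in only about $\Lambda$ of $N$ siblings. Since $\Lambda=\sqrt N/2$, the worst regret grows like the square root of the node length.

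## 5 Summarizing Past Decisions

Our policy will use a new threshold rule in every period, and each rule takes $\tilde O(q)$ bits. We must summarize all of them in $\tilde O(q)$ bits in total. Fix a layer $l$.

### 5.1 Compression Stage

First we compress one stored rule $x$ with values in $[0,1]$. We play the pricing game against an opponent whose whole history has a short description, so that exact summaries are available.

**Algorithm 2 (Compression).** The inputs are $x$ and positive integers $n\le q$ and $B\ge m_l/q$.

1. Run a separate copy of Algorithm 1 on the next $nB$ requests. Its constraints are the $2m_l$ functions $\pm\rho_{l,i}$, which we denote by $\rho_z$. It has $d=0$, no basis, and one layer of amplitude 1.
2. Divide the window into $n$ stages of $B$ periods. In stage $\tau$ the opponent plays $y_\tau-x$, where $y_1=0$.
3. In stage $\tau$, pick a uniformly random period $t$ and draw $z_\tau\sim\mu_t$. At the end of the stage, define $y_{\tau+1}$ as $y_\tau-\rho_{z_\tau}/\sqrt n$, clipped pointwise to $[0,1]$.
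4. Output $y=\frac1n\sum_{\tau\le n}y_\tau$, stored as the list $z_1,\dots,z_n$.

**Lemma 2.** *Suppose the window lies in an epoch and $x$ is determined before it begins. Algorithm 2 uses $\tilde O(q)$ bits while running, and its output takes $O(n\Lambda)$ bits. For some $K_1=\tilde O(1)$, w.h.p.*
$$\max_i\big|P[\rho_{l,i}(y-x)]\big|\le K_1/\sqrt n.$$

### 5.2 Multilevel Stage

Compressing every rule accurately costs too much, and compressing every rule roughly leaves a bias that accumulates. We therefore compress many rules roughly and a few accurately, and use the accurate ones to cancel the bias.

Let the window be a whole epoch of length $D$, and put $B=\beta_l$. If $B=D$, the zero function is an accurate summary. Otherwise $B\ge(D+m_l)/q$.

For $j\ge0$, let $y_{t,j}$ be the output that Algorithm 2 would give on input $(x_t,4^j,B)$, using its own coins and requests $t+1,\dots,t+4^jB$. This is defined whenever those requests lie in the epoch, and then $4^j\le D/B\le q$. Put $y_{t,-1}=0$.

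**Algorithm 3 (Multilevel summaries).**

1. In period $t$, after $x_t$ is fixed, draw $U_t$ uniformly from $[0,1]$. Compute and store $y_{t,j}$ only for those $j$ with $U_t\le p_j:=1/(4^jB)$.
2. For a node $I$, use the following function, clipped to $[-K|I|,K|I|]$:
$$Y_{l,I}=\sum_{j\ge0:\ 4^jB\le|I|}\ \frac1{p_j}\sum_{t\in I:\ U_t\le p_j}\big(y_{t,j}-y_{t,j-1}\big).\tag{4}$$

**Lemma 3.** *Suppose each rule $x_t$ has values in $[0,1]$ and a description of $\tilde O(q)$ bits. For some $K=\tilde O(1)$, w.h.p. all summaries (4) are accurate and Algorithm 3 uses $\tilde O(q)$ bits.*

### 5.3 Putting It Together

**Algorithm 4 (The policy).** Add a null constraint $z=0$ with $a(0)=d(0)=0$. In each epoch, run Algorithm 1 against the rules
$$x_t(r,a)=\mathbb 1\{\underline d\,r/2>\langle\mu_t,a\rangle\},$$
with summaries from Algorithm 3 for every layer. Implement the decision $\kappa\,x_t(\omega_t)$, where $\kappa=(1-2\Delta/(\underline dT))^+$ and $\Delta$ is the deterministic quantity fixed in Appendix D.3. Reject the last request. If the memory bound of Lemma 3 would be exceeded, reject all remaining requests.

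**Theorem 2.** *Under Assumption 1 and either input model, Algorithm 4 uses $\tilde O(q)$ bits. With probability at least $1-1/T$, it satisfies every constraint and*
$$R^*-R\le\tilde O\Big(\sqrt T+\sum_{l=1}^L h_l\min\Big\{T,\sqrt{\frac{T(T+m_l)}{q}}\Big\}\Big).\tag{5}$$

In particular, $v\le1$ and $\mathrm{Reg}$ obeys the bound (5).

## 6 Matching Lower Bounds

**Theorem 3.** *Suppose $\mathcal A$ contains an $(m,h)$-cube. There is an absolute $c>0$ such that, in either input model and for all $S\ge1$, the minimax loss $\mathcal R=\mathcal R(\mathcal A,T,S)$ satisfies:*

*(i)* $\mathcal R\ge c\sqrt T$;

*(ii)* $\mathcal R\ge \dfrac{c\,h}{\sqrt{\log(m+2)}}\min\Big\{T,\sqrt{\dfrac{mT}{S+\log T}}\Big\}$;

*(iii)* $\mathcal R\ge \dfrac{c\,h\,T}{\sqrt{S\log(m+2)}}$ *if* $m\ge24S$.

Part (i) is the familiar multisecretary bound (see Arlotto and Gurvich 2019). Part (ii) is the cost of finding a binding constraint. Part (iii) is the cost of being unable to remember the optimal prices, so its cost per period does not fall as data accumulate.

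Theorems 2 and 3 together give the main result.

**Theorem 4.** *In both input models, for all $S\ge1$,*
$$\mathcal R(\mathcal H(\alpha,k),T,S)=\tilde\Theta\Big(\sqrt T+T\,S^{-1/2-\alpha/k}+T\,(ST)^{-\alpha/k}\Big).$$
*For $1\le S\le m/24$,*
$$\mathcal R([-1,1]^m,T,S)=\tilde\Theta\Big(\min\Big\{T,\sqrt{T(T+m)/S}\Big\}\Big).$$
*The upper bounds are attained by policies that satisfy all constraints with probability at least $1-1/T$.*

## 7 Conclusion

We have determined, up to logarithmic factors, the optimal tradeoff between memory and regret for OSILP with Hölder or unstructured columns. A fixed basis is polynomially suboptimal. Adding resampled constraints to the basis attains the optimal rate and restores feasibility.

The logarithmic factors are large, and we have not optimized them. The scans also enumerate the discretized constraints, so the results concern memory and not running time. It remains open what memory is needed for the logarithmic regret that Zong and Jiang (2026) study under growth conditions, once every constraint must hold.

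## Appendix A. Auxiliary Results

We use three standard inequalities.

**(A1) Hoeffding–Azuma** (Hoeffding 1963). A sum of $n$ adapted variables in $[-1,1]$ is within $\sqrt{2\Lambda n}$ of the sum of their conditional means, except with probability $2e^{-\Lambda}$. The same bound holds for the deviation from its mean of the sum of a sample of size $n$ drawn without replacement.

**(A2) Freedman (1975).** Suppose martingale differences are bounded by $b$ in absolute value and their conditional variances sum to at most $b^2$. Then their sum has absolute value at most $3b\Lambda$, except with probability $2e^{-\Lambda}$.

**(A3) Rademacher bound with contraction** (Mohri et al. 2018, Theorem 3.3 and Lemma 5.7). Let $F:\mathbb R\to[0,1]$ be $(1/\theta)$-Lipschitz, let $z_1,\dots,z_s$ be i.i.d. from $\nu$, and let $\epsilon_i$ be independent uniform signs. With probability at least $1-\delta$, every $g$ in a class $\mathcal G$ satisfies
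$$\mathbb E_\nu F(g)\le\frac1s\sum_iF(g(z_i))+\frac2{\theta s}\,\mathbb E\sup_{g'\in\mathcal G}\sum_i\epsilon_ig'(z_i)+\sqrt{\frac{\ln(1/\delta)}{2s}}.$$

**Lemma 4.** *If $x\in[0,1]^T$ has violation at most $V$, then $(1-V/(\underline dT))^+x$ is feasible and earns at most $V/\underline d$ less than $x$.*

*Proof.* For $b\ge\underline dT$ we have $(1-V/(\underline dT))^+(b+V)\le b$. The reward of $x$ is at most $T$. ∎

**Lemma 5.** *If $\xi$ is uniform on $\{\pm1\}^n$ and $W$ takes at most $2^S$ values, then $\sum_i\mathbb E\big[\mathbb E[\xi_i\mid W]^2\big]\le2S\ln2$.*

*Proof.* By Pinsker's inequality, the $i$-th term is at most twice the mutual information $I(\xi_i;W)$. By independence of the coordinates, $\sum_iI(\xi_i;W)\le I(\xi;W)\le S\ln2$. ∎

## Appendix B. Proof of Proposition 1

Some nonzero combination $\sum_{i\le q+1}\zeta_i\chi_i$ is annihilated by all $q$ functionals. Scale it so that $\max_i|\zeta_i|=\zeta_{i_0}=1$.

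Consider two inputs with all rewards equal to 1. In the first, every column is the constant $1/2$. In the second, every column is $a^\zeta$. The policy cannot distinguish them, so $X=\mathbb E\sum_tx_t$ is the same for both.

On the first input $\mathrm{Reg}=T-X$. On the second, the peak of $\chi_{i_0}$ gives $v\ge(\frac12+h)X-\frac T2\ge hT-(T-X)$. One of these two quantities is at least $hT/2$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 1

Fix the coins, which are independent of the arrival order. Let $P_t$ be the empirical distribution of requests $t,\dots,T$. This is the law of $\omega_t$ given the past, so (A1) bounds $|\sum_{t\in I}(f_t(\omega_t)-P_t[f_t])|$ by $\sqrt{2\Lambda|I|}$.

Given the past, the requests after the epoch are a sample without replacement from requests $t,\dots,T$, of size at least $|I|$. Hence w.h.p. $|P[f_t]-P_t[f_t]|\le\sqrt{2\Lambda/|I|}$ for every $t\in I$. Add the two bounds. ∎

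### C.2 Proof of Theorem 1

Write $h=\sum_lh_l$ and $\theta_n=7\sigma\sqrt{\Lambda n}$. Since $\beta_l\ge\max\{1,D/q\}$,
$$\sigma\ge1+h,\qquad \theta_n\ge7hn/\sqrt q\quad\text{for }n\le D.\tag{6}$$

**Step 1: if $z$ is in the pool of a node $I$ of length $n$, then $G_I(z)\le\theta_n$.**

Consider the sum of $\exp(\eta_eg_e-9\eta_e^2\tau_e)$ over the slots of all nodes, with counters and ages frozen outside their node. Initially it is at most $2Ds\le e^\Lambda$.

Let $\delta_e\in[-3,3]$ be the increment of an active counter. Since $e^{y-y^2}\le1+y$ for $y\ge-\frac12$, the term of slot $e$ is multiplied by at most $1+\eta_e\delta_e$. By the choice of $\mu_t$ and the downward rounding,
$$\sum_{e\text{ active}}\eta_e\exp(\eta_eg_e-9\eta_e^2\tau_e)\,\delta_e\le0.$$
So the sum never increases, and at the end of $I$ we have $g_e\le\Lambda/\eta_e+9\eta_en$.

For $n\ge4\Lambda$ this bound equals $6\sqrt{\Lambda n}$. For $n<4\Lambda$ we have $g_e\le3n\le6\sqrt{\Lambda n}$ directly. Undoing the rounding adds at most 1.

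**Step 2: the scan is accurate.**

Suppose the summaries are accurate. In a scan, compare $\hat y_{l,i}$ with the realized sum $\sum_{t\in J}\rho_{l,i}(\omega_t)x_t(\omega_t)$.

If $n_l=0$, then $n\le L\beta_l$, and the difference is at most $Nn\le N\sqrt{L\beta_ln}$.

If $n_l\ge1$, then $\lceil m_l/q\rceil\le\beta_l$ and $n_l\ge n/(2L\beta_l)$. W.h.p. the difference is at most the sum of three errors:

- $3NKn\sqrt{\Lambda/n_l}$, between $\hat y_{l,i}$ and $P[\rho_{l,i}Y_{l,J}]$, by Lemma 1;
- $NK\sqrt{\beta_ln}$, between that and $\sum_{t\in J}P[\rho_{l,i}x_t]$, by (3);
- $3\sqrt{\Lambda Nn}$, between that and the realized sum, by Lemma 1.

Each is $\tilde O(\sqrt{\beta_ln})$. Finite precision changes $\hat C$ by at most $1+h$. By (2), therefore,
$$\Big|\hat C(z)-\sum_{t\in J}c_t(z)\Big|\le A_0\sigma\sqrt n\quad\text{for all }z,$$
where $A_0=\tilde O(1)$ does not depend on $A$. Set $A=\max\{A_0,28N\}$, so that this error is at most $M_n$.

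The slots of $I_p$ are independent with law $\nu_{I_p}(z)=(\Sigma_z-\Sigma_{z-1})/\Sigma_m$. The numerator is at least $\exp(\hat C(z)/M_n)$. The denominator is at most $(1+1/m)^m\le e$ times the sum of these exponentials. Moreover, $G_J(z)$ and $\sum_{t\in J}c_t(z)$ differ by a quantity that does not depend on $z$. Hence
$$\nu_{I_p}(z)\ge e^{-3}\,\frac{\exp(G_J(z)/M_n)}{\sum_{z'}\exp(G_J(z')/M_n)}.\tag{7}$$
This also holds for $p\le3$, with $J$ empty.

**Step 3: w.h.p. every node $I$ of length $n$ satisfies $\nu_I\{z:G_I(z)>4\theta_n\}\le1/N$.**

Condition on all requests and on all coins except those that draw the pool of $I$. This fixes $P$. It also fixes $\nu_I$, because the pool affects nothing before $I$ begins.

Let $b_z=\sum_lw_l(z)\rho_{l,\iota_l(z)}$, so that $|b_z|\le h$. Consider the functions
$$g_{u,x}(z)=\sum_{i\le q}\phi_i(z)u_i-u_0-n\,d(z)+n\,P[b_zx].$$
Here $x$ is any $[-1,1]$-valued rule, and $u$ ranges over the grid of mesh $1/(q+1)$ in $[-2n,2n]^{q+1}$. The grid has at most $e^{(q+1)\Lambda}$ points. For fixed $u$,
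$$\mathbb E\sup_x\sum_{i\le s}\epsilon_ig_{u,x}(z_i)=n\,\mathbb E\,P\Big[\Big|\sum_{i\le s}\epsilon_ib_{z_i}\Big|\Big]\le nh\sqrt s.$$

Let $F$ be 0 below $2\theta_n$, 1 above $3\theta_n$, and linear in between. Apply (A3) with $\delta=e^{-(q+2)\Lambda}$, and take a union bound over $u$. By (6), w.h.p. every $g_{u,x}$ that is at most $2\theta_n$ on the pool satisfies
$$\nu_I\{g_{u,x}>3\theta_n\}\le\sqrt{q/s}+\sqrt{2q\Lambda/s}\le1/N.$$

Now take $x=\frac1n\sum_{t\in I}x_t$, and take $u$ nearest to the vector with entries $u_0=\sum_{t\in I}\langle\mu_t,c_t\rangle$ and $u_i=\sum_{t\in I}\psi_i(\omega_t)x_t(\omega_t)$. By (2) and Lemma 1, applied unconditionally, w.h.p.
$$\max_z|G_I(z)-g_{u,x}(z)|\le1+3h\sqrt{\Lambda n}\le\theta_n.$$
By Step 1, this $g_{u,x}$ is at most $2\theta_n$ on the pool. The claim follows.

**Step 4: every node $I$ of length $n$ has $\max_zG_I(z)\le M_n$.**

We work on the events of Steps 2 and 3. For $n=1$, $G_I\le3\le M_1$. Suppose the claim holds for length $n$, and let $I_1,\dots,I_N$ partition a node $I$ of length $Nn$. Define
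$$Q_p(z)=\exp\big(G_{I_1\cup\dots\cup I_p}(z)/M_n\big),\qquad\Psi_p=\sum_zQ_p(z),$$
with $Q_p\equiv1$ for $p\le0$.

Let $\mathcal B_p=\{z:G_{I_p}(z)>4\theta_n\}$. By (7) and Step 3, $\sum_{z\in\mathcal B_p}Q_{p-3}(z)\le e^3\Psi_{p-3}/N$. By the induction hypothesis, $Q_p\le e^3Q_{p-3}$. Splitting the sum according to $\mathcal B_p$ gives
$$\Psi_p\le e^{4\theta_n/M_n}\,\Psi_{p-1}+\frac{e^6}{N}\,\Psi_{p-3}.$$
Induction on $p$ yields $\Psi_p\le m\big[e^{4\theta_n/M_n}(1+e^6/N)\big]^p$. Therefore
$$\max_zG_I(z)\le M_n\ln\Psi_N\le(\ln m+e^6)M_n+4N\theta_n\le2\Lambda M_n=M_{Nn}.$$
The last inequality uses $\ln m+e^6\le\Lambda$ and $A\ge28N$.

The window is a disjoint union of fewer than $N$ nodes of each length. Summing gives $\max_zG_{[1,D]}(z)\le2NA\sigma\sqrt D$.

**Memory.** For each of the $O(\Lambda)$ node lengths, we store two pools with their counters, $Nq$ basis counters, $Lq$ scan estimates and one floating-point total. Each entry takes $O(\Lambda)$ bits. ∎

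## Appendix D. Proofs for Section 5

### D.1 Proof of Lemma 2

The rule $x$ and the list $z_1,z_2,\dots$ determine every rule played so far. So the exact sums $\sum_{t\in I}(y_{\tau(t)}-x)$ are accurate summaries with $K=1$, where $\tau(t)$ is the stage of period $t$. The memory claims follow from Theorem 1. The output depends on the list alone.

In this game $D=nB$ and $\beta\le\lceil(nB+2m_l)/q\rceil\le3B$. Theorem 1 bounds the regret by $\tilde O(B\sqrt n)$. Apply Lemma 1 to both $\sum_tc_t(z)$ and $\sum_t\langle\mu_t,c_t\rangle$, and divide by $B$. W.h.p., for every $z$,
$$n\,P[\rho_z(y-x)]\le\sum_{\tau\le n}\mathbb E_{z'\sim\bar\mu_\tau}P[\rho_{z'}(y_\tau-x)]+\tilde O(\sqrt n),\tag{8}$$
where $\bar\mu_\tau$ is the average of $\mu_t$ over stage $\tau$.

Condition on all requests and on all coins except those that draw the $z_\tau$. Then $\bar\mu_\tau$ and $y_\tau$ are functions of $z_1,\dots,z_{\tau-1}$, and $z_\tau$ has conditional law $\bar\mu_\tau$. By (A1), the sum in (8) is w.h.p. at most
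$$\sum_{\tau\le n}P[\rho_{z_\tau}(y_\tau-x)]+\sqrt{2\Lambda n}.$$

Clipping cannot increase the distance to $x$, so pointwise
$$(y_{\tau+1}-x)^2\le(y_\tau-x)^2-\frac2{\sqrt n}\,\rho_{z_\tau}(y_\tau-x)+\frac1n.$$
Summing gives $\sum_\tau\rho_{z_\tau}(y_\tau-x)\le\sqrt n$. Thus $P[\rho_z(y-x)]\le\tilde O(n^{-1/2})$ for every $z$. Both signs of each $\rho_{l,i}$ are among the constraints, which proves the lemma. ∎

### D.2 Proof of Lemma 3

**Availability.** If $U_t\le p_j$, then also $U_t\le p_{j-1}$, so every term of (4) is computed. Each is finished within $4^jB\le|I|$ periods after the end of $I$.

**Memory and size.** By the Chernoff bound, w.h.p. every interval of length $n\ge1/p_j$ contains at most $4\Lambda p_jn$ periods with $U_t\le p_j$. This has three consequences.

- A level-$j$ compression lasts $1/p_j$ periods, so $O(\Lambda)$ of them run at once. Each uses $\tilde O(q)$ bits, including its copy of $x_t$.
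- The level-$j$ outputs, with their time stamps, take $O(\Lambda p_jD\cdot4^j\Lambda)=O(\Lambda^2D/B)=\tilde O(q)$ bits.
- Level $j$ contributes at most $4\Lambda|I|$ to the absolute value of (4).

There are at most $\Lambda$ levels. So the memory is $\tilde O(q)$, and no clipping occurs if $K\ge4\Lambda^2$.

**Accuracy.** Let $n=|I|$. If $n<B$, then $Y_{l,I}=0$ and the error is at most $n\le\sqrt{Bn}$. Otherwise let $j^*$ be the largest $j$ with $4^jB\le n$.

Take $K_1\ge1$. By a union bound, Lemma 2 holds w.h.p. for all the $y_{t,j}$, whether or not they are computed. Fix a coefficient $i$, and put $\delta_{t,j}=P[\rho_{l,i}(y_{t,j}-y_{t,j-1})]$. On that event, $|\delta_{t,j}|\le3K_12^{-j}$. Telescoping over $j$ gives
$$P\Big[\rho_{l,i}\Big(Y_{l,I}-\sum_{t\in I}x_t\Big)\Big]=\sum_{t\in I}P\big[\rho_{l,i}(y_{t,j^*}-x_t)\big]+\sum_{j=0}^{j^*}\sum_{t\in I}\Big(\frac{\mathbb 1\{U_t\le p_j\}}{p_j}-1\Big)\delta_{t,j}.$$
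The first sum has absolute value at most $nK_12^{-j^*}\le2K_1\sqrt{Bn}$.

For the second, condition on all requests and on all coins other than the $U_t$. Then $x_t$ is a function of $U_1,\dots,U_{t-1}$, and hence so is $\delta_{t,j}$. Replace $\delta_{t,j}$ by zero whenever $|\delta_{t,j}|>3K_12^{-j}$. W.h.p. this changes nothing.

For each $j$, the inner sum is now a sum of martingale differences. They are bounded by
$$3K_12^{-j}/p_j=3K_12^jB\le3K_1\sqrt{Bn},$$
and their conditional variances sum to at most $9K_1^24^{-j}n/p_j=9K_1^2Bn$. By (A2), the inner sum has absolute value at most $9K_1\Lambda\sqrt{Bn}$ w.h.p.

Summing over $j$, and taking a union bound over $i$ and $I$, proves (3) with $K=11K_1\Lambda^2$. ∎

The constants are chosen without circularity. Theorem 1 with $K=1$ determines $K_1$, and $K_1$ determines the value of $K$ used in Algorithm 4.

### D.3 Proof of Theorem 2

The rule $x_t$ is described by the current pools and their counters, so Lemma 3 applies. With Theorem 1, it gives the memory bound. Let $\mathcal E$ denote the expression inside $\tilde O$ in (5). Each epoch has $\sigma\sqrt D\le\tilde O(\mathcal E)$. Summing over epochs, w.h.p.
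$$\sum_{t<T}c_t(z)\le\sum_{t<T}\langle\mu_t,c_t\rangle+\tilde O(\mathcal E)\qquad\text{for all }z\in Z\cup\{0\}.\tag{9}$$

Let $x^*$ be an optimal solution of (1) that treats identical requests alike. It is a function of the request, determined by the multiset. Put $\lambda=\underline d/2$. The rule $x_t$ minimizes $(\langle\mu_t,a\rangle-\lambda r)x$ over $x\in[0,1]$, so
$$\langle\mu_t,c_t\rangle-\lambda r_tx_t(\omega_t)\le\langle\mu_t,\,a_tx^*(\omega_t)-d\rangle-\lambda r_tx^*(\omega_t).\tag{10}$$

In an epoch of length $D$, feasibility of $x^*$ and (A1) give $P[a(z)x^*]\le d(z)+\sqrt{2\Lambda/D}$ for all $z$, w.h.p. By Lemma 1, the first terms on the right of (10) therefore sum to at most $\tilde O(\sqrt T)$ over all epochs.

Let $\tilde R$ and $\tilde{\mathsf V}$ be the reward and violation of the unscaled decisions. Combining (9) and (10), and allowing 1 for the last request, gives
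$$\tilde{\mathsf V}\le\lambda(\tilde R-R^*)+\Delta$$
for a deterministic $\Delta=\tilde O(\mathcal E)$. The null constraint accounts for the positive part in $\tilde{\mathsf V}$.

Lemma 4 gives $\tilde R-R^*\le\tilde{\mathsf V}/\underline d$, so $\tilde{\mathsf V}\le2\Delta$. Since $\tilde{\mathsf V}\ge0$, also $R^*-\tilde R\le2\Delta/\underline d$. By Lemma 4 again, the decisions scaled by $\kappa$ are feasible, and $R^*-R\le4\Delta/\underline d$. ∎

## Appendix E. Proofs for Section 6

### E.1 Proof of Theorem 3

We use i.i.d. inputs. They are mixtures of random permutation inputs, so the bounds hold in both models.

All instances have a constant budget rate $d\ge1/4$. Each constraint is then a convex combination of $m+1$ constraints: those at the peaks, and $\frac12\sum_tx_t\le Td$. Suppose a rule $x^\circ$ meets these $m+1$ constraints in expectation. Hoeffding's maximal inequality bounds its expected violation by $\sqrt{T\ln(m+2)/2}$. Lemma 4, with $1/4$ in place of $\underline d$, then gives
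$$\mathbb ER^*\ge T\,\mathbb E[rx^\circ]-\Gamma,\qquad\Gamma=3\sqrt{T\ln(m+2)}.\tag{11}$$

**Part (i).** Let all columns equal $1/2$ and let $d=1/4$. Rewards are $1$, $1/2$ and $0$ with probabilities $1/2$, $T^{-1/2}$ and $1/2-T^{-1/2}$. Call the first two kinds high and medium. The variable $X=R^*-R+2\mathsf V$ is always non-negative.

Suppose the first half contains $n$ medium requests, of which an amount $n'$ is accepted.

- If the whole sequence has at least $T/2$ high requests, then $X\ge n'/2$.
- If it has at most $T/2$ high and medium requests together, then $X\ge(n-n')/2$.

By Chebyshev's inequality, with probability at least $1/2$ we have $n\in[\sqrt T/4,\sqrt T]$ and the first half has $T/4\pm\sqrt T$ high requests. Given such a first half, the central limit theorem gives each of the two cases a probability bounded below by an absolute constant. So $\mathrm{Reg}+2v=\mathbb EX=\Omega(\sqrt T)$.

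**Part (ii).** Let all rewards equal 1 and let $d=1/2$. The column is $a^\zeta$. Under $P_0$, $\zeta$ is uniform on $\{\pm1\}^m$. Under $P_i$, it has density $1+\varepsilon\zeta_i$ with respect to $P_0$.

Add to the state a running counter with final value $C=\sum_t\lceil T(1-x_t)\rceil/T$. It exceeds the rejected amount by at most 1. The state now has $S'=S+\lceil\log_2(T^2+1)\rceil$ bits. Put $\varepsilon=\frac14\min\{1,\sqrt{m/(S'T)}\}$.

The states form a Markov chain. Its transition probabilities under $P_i$ are those under $P_0$ multiplied by $1+\varepsilon y_{t,i}$, where $y_{t,i}=\mathbb E_0[\zeta_{t,i}\mid W_{t-1},W_t]$. We have $\mathbb E_0y_{t,i}=0$, and $-\ln(1+y)\le-y+y^2$ for $y\ge-\frac12$. By the chain rule, the laws of the state sequence satisfy
$$\mathrm{KL}(P_0\,\|\,P_i)\le\varepsilon^2\sum_t\mathbb E_0\,y_{t,i}^2.$$

Lemma 5, applied given $W_{t-1}$, yields $\sum_i\mathbb E_0y_{t,i}^2\le2S'$. So some $i$ has divergence at most $2\varepsilon^2S'T/m\le1/8$, and hence total variation distance at most $1/4$. There are two cases.

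- If $\mathbb E_0C>h\varepsilon T/8$, then (11) with $x^\circ\equiv1$ gives $\mathrm{Reg}\ge h\varepsilon T/8-1-\Gamma$ under $P_0$.
- Otherwise the event $C\le h\varepsilon T/2$ has probability at least $3/4$ under $P_0$, and so at least $1/2$ under $P_i$. Peak $i$ gives $\mathsf V\ge h\sum_t\zeta_{t,i}-C$, and $\mathbb E_i|\sum_t\zeta_{t,i}-\varepsilon T|\le\sqrt T$. Hence $v\ge h\varepsilon T/4-\sqrt T$ under $P_i$.

In both cases $\mathcal R\ge h\varepsilon T/8-2\Gamma$. By part (i), $\Gamma=O(\mathcal R\sqrt{\log(m+2)})$. Rearranging proves (ii).

**Part (iii).** Choose a power of two $n$ with $6S\le n<12S$, and an $n\times n$ Hadamard matrix $H$ with rows $H_i$. Let $d=1/4$ and $\gamma=h/(2\sqrt n)$. Draw a hidden vector $\xi$ uniformly from $\{\pm1\}^n$.

Given $\xi$, a request has a uniform type $(i,b)\in\{1,\dots,n\}\times\{\pm1\}$. Its column is $a^\zeta$ with $\zeta=b\,(H_i,-H_i,0,\dots,0)$, which is possible because $2n\le m$. Its reward is $\frac12$ or $\frac12+2\gamma b\xi_i$, with equal probability.

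The vector $u=H^\top\xi/(2n^{3/2})$ has $\|u\|_1\le\sqrt n\|u\|_2=\frac12$. So there is a probability measure $\mu$ on the first $2n$ peaks with $\mu_j-\mu_{n+j}=u_j$. Since $Hu=\xi/(2\sqrt n)$, type $(i,b)$ has price
$$\langle\mu,a\rangle=\tfrac12+\gamma b\xi_i.$$
Its two rewards lie $\gamma$ above and $\gamma$ below this price.

Let $x^\circ$ accept exactly the higher reward of each type. By symmetry in $b$, its mean consumption is $1/4$ at every $z$. Write $R=\sum_t(r_t-\langle\mu,a_t\rangle)x_t+\langle\mu,\sum_ta_tx_t\rangle$. The last term is at most $T/4+\mathsf V$, so
$$\mathbb ER\le T\,\mathbb E[rx^\circ]-\gamma\sum_t\mathbb E|x_t-x^\circ(\omega_t)|+v.\tag{12}$$

A request has reward $\frac12$ and type $(i,b)$ with probability $1/(4n)$, independently of $(\xi,W_{t-1})$. The correct decision on it is determined by $b\xi_i$. Averaged over $\xi$, the expected error on such a request is at least $\frac12\big(1-\mathbb E\big|\mathbb E[\xi_i\mid W_{t-1}]\big|\big)$.

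By Lemma 5 and Cauchy–Schwarz, the average of this over $i$ is at least $\frac12(1-\sqrt{2S\ln2/n})\ge\frac14$. So $\mathbb E|x_t-x^\circ(\omega_t)|\ge1/8$ for every $t$.

By (11) and (12), some $\xi$ has $\mathrm{Reg}+v\ge\gamma T/8-\Gamma$. Absorbing $\Gamma$ as in part (ii) proves (iii). ∎

### E.2 Proof of Theorem 4

In both upper bounds, take $q$ to be $S$ divided by a sufficiently large polylogarithmic factor, rounded down. If $S$ is too small for the construction, it is polylogarithmic. Rejecting every request then already meets the stated bound.

**Unstructured columns.** Assumption 1 holds with no basis and one layer, with $h_1=1$, $m_1=m$ and $\rho_{1,i}(a)=a(i)$. Theorem 2 gives the upper bound, and its $\sqrt T$ term is dominated because $S\le m$. Parts (ii) and (iii) of Theorem 3, with $h=1/2$, give the lower bound.

**Hölder columns, lower bound.** Use the $(m,cm^{-\alpha/k})$-cubes of Section 3. Theorem 3(i) gives the first term. Part (iii) with $m=24S$ gives the second, and part (ii) with $m=ST$ gives the third.

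**Hölder columns, upper bound.** We first discretize. Choose $j_1=O(\log T)$ so that columns vary by at most $1/T$ on each dyadic cube of side $2^{-j_1}$. Keep only the centres of these cubes, and give each centre the infimum of $d$ over its cube. A feasible solution of either program violates the other by at most 1. By Lemma 4, passing between them costs $O(1)$. List the centres in depth-first order, so that those in any dyadic cube are consecutive.

Next we verify Assumption 1. On each dyadic cube of side $2^{-j}$, let $\Pi_ja$ be the Taylor polynomial of $a$ of degree $\ell$ at the centre. Then $\|a-\Pi_ja\|_\infty=O(2^{-j\alpha})$, and $\Pi_{j_1}a=a$ at the retained points. Let $j_0\le j_1$ be the largest level with $\binom{k+\ell}{k}2^{j_0k}\le q$. At the retained points,
$$a=\Pi_{j_0}a+\sum_{j_0<j\le j_1}(\Pi_ja-\Pi_{j-1}a).$$

The first term is a basis expansion of the form in (2). On a cube of side $2^{-j}$ with centre $z_0$, the difference $\Pi_ja-\Pi_{j-1}a$ is a polynomial of degree at most $\ell$ and size $O(2^{-j\alpha})$. Its coefficients in the monomials of $2^j(z-z_0)$ are therefore $O(2^{-j\alpha})$.

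Take one layer for each level $j$ and each monomial. This gives Assumption 1 with
$$L=O(\log T),\qquad m_l=2^{jk}=\Omega(q),\qquad h_l=O(m_l^{-\alpha/k}).$$

The contribution of layer $l$ to (5) is at most
$$\frac{h_lT}{\sqrt q}+h_l\min\big\{T,\sqrt{Tm_l/q}\big\}.$$
The first term is $O(Tq^{-1/2-\alpha/k})$. If $m_l\ge qT$, the second is $O(T(qT)^{-\alpha/k})$. Otherwise it is $O(m_l^{1/2-\alpha/k}\sqrt{T/q})$. This expression is monotone in $m_l$, so it is bounded by its values at the ends of the range $\Omega(q)\le m_l\le qT$. Those values are $O(\sqrt T)$ and $O(T(qT)^{-\alpha/k})$.

Summing over the layers and applying Theorem 2 completes the proof. ∎
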